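\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pv}{\mathrm{p.v.}}

\title{A size-biased spelling of the Gini coefficient, with short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gini coefficient of a non-negative random variable with finite positive mean $\mu$ equals $1-\mu\,\E[1/\max(S_1,S_2)]$, where $S_1,S_2$ are independent size-biased copies. From this identity we obtain a short proof of the expansion $G=1+ck+o(k)$, $k\to0$, due to Milewska, van der Hofstad and Zwart, for the negative binomial distribution $NB(k,p)$ with $p$ fixed. The proof uses no limiting argument, and shows that the remainder lies between $0$ and $\mu^2$ for every $k>0$. We also give short proofs of their limit for large $k$, their excess representation and their two Fourier representations. The Fourier integrals are read as principal values, which is unavoidable when only a finite mean is assumed.
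\end{abstract}

\section{Introduction}

A mean says little about a quantity that is concentrated on a few members of a population. The Gini coefficient $G$ measures this concentration, and it needs no moment beyond the first. It can be written in many equivalent ways, surveyed in \cite{YS}, and the effort required to compute it depends strongly on which one is chosen.

One setting where this matters is epidemiology. Following \cite{Lloyd}, the number of people infected by a single case is often modelled by a negative binomial distribution $NB(k,p)$, where small $k$ signals superspreading. Milewska, van der Hofstad and Zwart \cite{MHZ} proposed $G$ as a model-free substitute for $k$. They expressed $G$ through an excess random variable and through Fourier transforms, and found the behavior of $G(NB(k,p))$ for small and large $k$.

Our main subject is their expansion $G=1+ck+o(k)$ as $k\to0$, which has the longest proof in \cite{MHZ}. That proof expands the probabilities of the variable and of its excess version term by term, truncates a series to bound a limit superior and a limit inferior, and rearranges two double sums. Another possible starting point is Ramasubban's hypergeometric formula for $G$ (see \cite{Ramasubban}, and \cite[Section 2]{ML}), but one must then evaluate the derivative of a hypergeometric function with respect to a parameter.

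We replace these computations by one observation: $(1-G)/\mu$ is the expected reciprocal of the larger of two size-biased copies. Size-biasing a negative binomial variable adds to it a geometric variable that does not depend on $k$. Keeping only the geometric part gives exactly $1+ck$, and costs at most $\mu^2$. The only series to be summed is that of the logarithm. The Fourier representations also become short once one takes real parts, since each term is then a classical integral.

The ingredients are known. Our identity is a rewriting of the formula $G=1-\E[\min(X_1,X_2)]/\mu$, which is equivalent to that of Dorfman \cite{Dorfman}. Size-biased laws appear in other computations of inequality indices, for instance in \cite{ML,VS}. That size-biasing an infinitely divisible law adds an independent summand is due to Steutel; see \cite[Theorem 11.1]{AGK}. Recovering absolute moments from a characteristic function is a classical device \cite{BE}, and Toscani \cite{Toscani} derives a related Fourier formula for $G$ from Parseval's identity. Our contribution is the way these ideas are combined, together with the resulting error bound. None of the results just cited is assumed in the proofs.

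Section \ref{sec_rep} contains the size-biased, excess and Fourier representations. Section \ref{sec_app} turns to the negative binomial distribution and states the results for small and large $k$, Theorems \ref{thm_small} and \ref{thm_large}. Section \ref{sec_concl} concludes, and Appendix \ref{app} proves these two theorems. A reader interested only in small $k$ needs just Sections \ref{sec_size}, \ref{sec_nb} and \ref{app_small}.

\section{Representations of the Gini coefficient}\label{sec_rep}

Throughout, $X$ is a non-negative random variable with mean $\mu\in(0,\infty)$, and $X_1,X_2$ are independent copies of it.

\begin{definition}[Gini coefficient]
With $D=X_1-X_2$, we set
\begin{equation}\label{def_gini}
G(X)=\frac{\E|D|}{2\mu}.
\end{equation}
\end{definition}

\subsection{Representation in terms of a size-biased random variable}\label{sec_size}

\begin{definition}[Size-biased random variable]
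A size-biased version of $X$ is a positive random variable $S$ with law $\Pb(S\in\mathrm{d}x)=x\,\Pb(X\in\mathrm{d}x)/\mu$.
\end{definition}

\begin{theorem}[Size-biased representation]\label{thm_size}
If $S_1,S_2$ are independent size-biased versions of $X$, then
\begin{equation}\label{eq_size}
G(X)=1-\mu\,\E\Big[\frac1{\max(S_1,S_2)}\Big].
\end{equation}
\end{theorem}

\begin{proof}
We have $|x-y|=x+y-2\min(x,y)$ and $\min(x,y)=xy/\max(x,y)$, where $0/0=0$. Therefore
\[
\mu\,(1-G(X))=\E\Big[\frac{X_1X_2}{\max(X_1,X_2)}\Big]=\mu^2\,\E\Big[\frac1{\max(S_1,S_2)}\Big].\qedhere
\]
\end{proof}

\subsection{Representation in terms of an excess random variable}

The excess version $X^*$ of $X$ has density $\Pb(X>s)/\mu$ on $s\ge0$. We include the next result for completeness; its proof is a condensed form of the one in \cite{MHZ}.

\begin{theorem}[Excess representation, {\cite[Theorem 2.3]{MHZ}}]
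If $X^*$ is independent of $X$, then $G(X)=\Pb(X^*\ge X)$.
\end{theorem}

\begin{proof}
For $x\geq0$ we have $\mu\,\Pb(X^*\ge x)=\int_x^\infty\Pb(X>s)\dd s=\E[(X-x)^+]$. Averaging over the law of $X$ gives $\mu\,\Pb(X^*\ge X)=\E[D^+]$, which equals $\E|D|/2$ by symmetry.
\end{proof}

For integer-valued $X$, the event $\{X^*\ge X\}$ is unchanged if $X^*$ is replaced by $\lfloor X^*\rfloor$. The latter takes the value $j$ with probability $\Pb(X>j)/\mu$, which gives the discrete form \cite[Proposition 2.4]{MHZ}.

\subsection{Representation in terms of the Fourier transform}

Write $\varphi(\theta)=\E[e^{i\theta X}]$ and, for a real random variable $Z$,
\[
\psi_Z(\theta)=\E[1-\cos(\theta Z)]\ge0.
\]
In particular, $\psi_D=1-|\varphi|^2$. The symbol $\pv$ denotes the limit, as $\varepsilon\downarrow0$ and $R\uparrow\infty$, of the integral over $[\varepsilon,2\pi-\varepsilon]$ in the discrete case and over $\{\varepsilon\le|\theta|\le R\}$ in the continuous case. It agrees with the Lebesgue or improper integral whenever one of those exists.

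\subsubsection{Discrete case}

\begin{theorem}[Fourier representation, {\cite[Theorem 2.5]{MHZ}}]\label{thm_disc}
If $X$ is integer-valued, then
\begin{equation}\label{eq_disc}
G(X)=\frac1{4\pi\mu}\;\pv\!\int_0^{2\pi}\frac{[1-\varphi(\theta)-\mu(e^{-i\theta}-1)]\,\varphi(-\theta)}{1-\cos\theta}\dd\theta .
\end{equation}
\end{theorem}

\begin{proof}
For an integer $n$, Fej\'er's kernel $(1-\cos n\theta)/(1-\cos\theta)=|\sum_{0\le j<|n|}e^{ij\theta}|^2$ has integral $2\pi|n|$ over $[0,2\pi]$. By Tonelli's theorem, $\psi_Z(\theta)/(1-\cos\theta)$ has integral $2\pi\E|Z|$ for every integer-valued $Z$.

The imaginary part of the integrand in \eqref{eq_disc} is odd about $\pi$ and cancels. The real part of the numerator is $\psi_D+\mu\psi_{X+1}-(1+\mu)\psi_X$. So the integral equals
\[
2\pi\big(\E|D|+\mu(\mu+1)-(1+\mu)\mu\big)=4\pi\mu\,G(X).\qedhere
\]
\end{proof}

\subsubsection{Continuous case}

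\begin{theorem}[Fourier representation, {\cite[Theorem 2.7]{MHZ}}]\label{thm_cont}
If $X$ has a density, or more generally if $\Pb(X=0)=0$, then
\begin{equation}\label{eq_cont}
G(X)=\frac1{2\pi\mu}\;\pv\!\int_{\mathbb R}\frac{\varphi(\theta)\,[1-\varphi(-\theta)-i\theta\mu]}{\theta^2}\dd\theta .
\end{equation}
\end{theorem}

\begin{proof}
The imaginary part is again odd, and the real part of the numerator is $\psi_D-\psi_X+\mu\theta\,\E[\sin\theta X]$. Since $\int_{\mathbb R}(1-\cos\theta z)\theta^{-2}\dd\theta=\pi|z|$, Tonelli's theorem shows that the first two terms contribute $\pi\E|D|-\pi\mu$. The third contributes the limit of
\[
2\mu\,\E\Big[\int_{\varepsilon X}^{RX}\frac{\sin u}{u}\dd u\Big].
\]
The inner integral is uniformly bounded and tends to $\pi/2$ almost surely, so this limit is $\pi\mu$. The total is $\pi\E|D|=2\pi\mu\,G(X)$.
\end{proof}

\begin{remark}[Why principal values are needed]\label{rem_pv}
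The mode of convergence is not specified in \cite{MHZ}. Using $1-\cos u\le|u|$, the imaginary parts of the numerators in \eqref{eq_disc} and \eqref{eq_cont} are, as $\theta\downarrow0$,
\begin{align*}
\mu\,\E[\sin\theta(X+1)-\sin\theta X]-\E[\sin\theta X]&=\E[\theta X-\sin\theta X]+O(\theta^2),\\
\E[\sin\theta X]-\mu\theta\,\E[\cos\theta X]&=-\E[\theta X-\sin\theta X]+O(\theta^2).
\end{align*}
Now $\theta x-\sin\theta x\ge0$ for $\theta,x\geq0$, and
\[
\int_0^1\frac{\theta x-\sin\theta x}{\theta^2}\dd\theta=x\int_0^x\frac{u-\sin u}{u^2}\dd u\sim x\log x\qquad(x\to\infty).
\]
Hence both integrals diverge at $0+$ if $\E[X\log(1+X)]=\infty$. If this moment is finite, then \eqref{eq_disc} converges absolutely.
\end{remark}

\section{Applications to epidemics}\label{sec_app}

\subsection{The negative binomial distribution}\label{sec_nb}

Let $k>0$ be real and $0<p<1$, and put $q=1-p$ and $\lambda=p/q$. We write $X\sim NB(k,p)$ when $\Pb(X=j)=\binom{k+j-1}{j}p^kq^j$ for $j=0,1,\dots$. The generating function, mean and variance are
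\begin{equation}\label{eq_nb}
g(z)=\E[z^X]=\Big(\frac{p}{1-qz}\Big)^k,\qquad \mu=\frac{kq}{p}=\frac k\lambda,\qquad \mathrm{Var}(X)=\frac{kq}{p^2}.
\end{equation}
When $X$ counts secondary infections, $\mu$ is the reproduction number $R_0$. From $\varphi(\theta)=g(e^{i\theta})$ we get
\begin{equation}\label{eq_mod}
|\varphi(\theta)|^2=\Big(1+\frac{2q}{p^2}(1-\cos\theta)\Big)^{-k}.
\end{equation}
Inserting these expressions into \eqref{eq_disc} gives the integral formula of \cite[Theorem 3.3]{MHZ}.

\subsection{Asymptotic behavior of the Gini coefficient}

The first theorem is \cite[Theorem 4.2]{MHZ}, strengthened by an explicit remainder. The second is \cite[Theorem 4.3]{MHZ}.

\begin{theorem}[Small $k$]\label{thm_small}
For all $k>0$ and $0<p<1$,
\begin{equation}\label{eq_small}
0\le G(NB(k,p))-(1+ck)\le\Big(\frac k\lambda\Big)^2,
\end{equation}
where
\begin{equation}\label{eq_c}
c=2\log p-\frac{1+q}{q}\log(1-q^2)
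=2\log\Big(\frac{\lambda}{\lambda+1}\Big)-(\lambda+2)\log\Big(\frac{\lambda^2+2\lambda}{(\lambda+1)^2}\Big).
\end{equation}
In particular, for fixed $p$, $G(NB(k,p))=1+ck+O(k^2)$ as $k\to0$.
\end{theorem}

\begin{remark}
The expression for $c$ in terms of $\lambda$ is the one derived in \cite{MHZ}. Its translation into $p$ is misprinted there: the term $+\frac{2-p}{1-p}\log(2p(1-p))$ should be $-\frac{2-p}{1-p}\log(p(2-p))$. For example, at $p=1/2$ both expressions in \eqref{eq_c} equal $\log(16/27)$, while the misprinted one equals $\log(1/32)$.
\end{remark}

\begin{theorem}[Large $k$]\label{thm_large}
For fixed $0<p<1$, as $k\to\infty$,
\[
\sqrt k\,G(NB(k,p))\longrightarrow\frac1{\sqrt{\pi q}}=\sqrt{\frac{1+\lambda}{\pi}}.
\]
\end{theorem}

Both proofs are in Appendix \ref{app}. Between the two regimes, $G(NB(k,p))$ is non-increasing in $k$. This was left open in \cite{MHZ}, and it follows from the Lorenz ordering theorem of McVinish and Lester \cite[Theorem 1]{ML}; we do not use it.

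\section{Conclusion}\label{sec_concl}

For small $k$, a negative binomial variable is zero with high probability, and its Gini coefficient is decided by rare events. Size-biasing removes the atom at zero and isolates the factor $\mu$, leaving the expectation of a bounded function. This also explains the two logarithms in $c$: one comes from a geometric variable, and the other from the minimum of two such variables.

\appendix
\section{Proofs of the asymptotic results}\label{app}

\subsection{Proof of Theorem \ref{thm_small}}\label{app_small}

\begin{proof}
Let $T$ be geometric, with $\Pb(T=n)=pq^{n-1}$ for $n\ge1$, and independent of $X\sim NB(k,p)$. Then $T+X$ is a size-biased version $S$ of $X$, because \eqref{eq_nb} gives
\[
\E[z^S]=\frac{zg'(z)}{\mu}=\frac{pz}{1-qz}\,g(z)=\E[z^T]\,\E[z^X].
\]
Take two independent copies of $(T,X)$, and set $M=\max(T_1,T_2)$ and $M'=\max(T_1+X_1,T_2+X_2)$. These are integers with $1\le M\le M'\le M+X_1+X_2$, so
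\[
0\le\frac1M-\frac1{M'}=\frac{M'-M}{MM'}\le\frac{X_1+X_2}{2},
\]
since $MM'\ge2$ unless $M'=M$. By \eqref{eq_size}, $G(X)=1-\mu\,\E[1/M']$. Taking expectations and multiplying by $\mu$ therefore gives
\[
0\le G(X)-\big(1-\mu\,\E[1/M]\big)\le\mu^2.
\]
It remains to compute $\E[1/M]$. We have $\E[1/T]=\sum_{n\ge1}pq^{n-1}/n=-\frac{1-q}{q}\log(1-q)$. The variable $\min(T_1,T_2)$ is geometric with $q^2$ in place of $q$, and $1/M=1/T_1+1/T_2-1/\min(T_1,T_2)$. Thus
\[
\mu\,\E[1/M]=\frac{kq}{p}\Big(-\frac{2p}{q}\log p+\frac{1-q^2}{q^2}\log(1-q^2)\Big)=-ck.
\]
This proves \eqref{eq_small}. The second form of $c$ follows from $q=1/(\lambda+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_large}}

As in \cite{MHZ}, we use a normal approximation. Applying it directly to $D$ avoids the Poisson and Gamma processes used there.

\begin{proof}
Put $Z_k=D/\sqrt k$. By \eqref{eq_mod},
\[
\E[e^{i\theta Z_k}]=\Big(1+\frac{2q}{p^2}\Big(1-\cos\frac{\theta}{\sqrt k}\Big)\Big)^{-k}\longrightarrow e^{-q\theta^2/p^2},
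\]
so $Z_k$ converges in distribution to $Z\sim N(0,2q/p^2)$. Since $\E[Z_k^2]=2q/p^2$ for all $k$, the family $(Z_k)$ is uniformly integrable. Hence $\E|Z_k|\to\E|Z|=2\sqrt q/(p\sqrt\pi)$, and by \eqref{def_gini},
\[
\sqrt k\,G(NB(k,p))=\frac{p}{2q}\,\E|Z_k|\longrightarrow\frac1{\sqrt{\pi q}}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGK} R. Arratia, L. Goldstein and F. Kochman. Size bias for one and all. \emph{Probability Surveys} 16 (2019), 1--61.

\bibitem{BE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36 (1965), 299--303.

\bibitem{Dorfman} R. Dorfman. A formula for the Gini coefficient. \emph{Review of Economics and Statistics} 61 (1979), 146--149.

\bibitem{Lloyd} J. O. Lloyd-Smith, S. J. Schreiber, P. E. Kopp and W. M. Getz. Superspreading and the effect of individual variation on disease emergence. \emph{Nature} 438 (2005), 355--359.

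\bibitem{ML} R. McVinish and R. J. G. Lester. A graphical exploration of the relationship between parasite aggregation indices. arXiv:2409.03186 (2024).

\bibitem{MHZ} M. Milewska, R. van der Hofstad and B. Zwart. Two more ways of spelling Gini Coefficient with Applications. arXiv:2201.12298 (2022).

\bibitem{Ramasubban} T. A. Ramasubban. The mean difference and the mean deviation of some discontinuous distributions. \emph{Biometrika} 45 (1958), 549--556.

\bibitem{Toscani} G. Toscani. On Fourier-based inequality indices. arXiv:2209.00515 (2022).

\bibitem{VS} R. Vila and H. Saulo. On the bias of the Gini coefficient estimator for zero-truncated Poisson distributions. arXiv:2504.04518 (2025).

\bibitem{YS} S. Yitzhaki and E. Schechtman. \emph{The Gini Methodology: A Primer on a Statistical Methodology}. Springer, New York, 2013.

\end{thebibliography}

\end{document}
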